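# Contrastive Divergence can be Arbitrarily Complex, Even with One Hidden Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive divergence (CD) is the classical rule for training restricted Boltzmann machines. Its expected update is not a gradient, and its possible long-run behaviour has been an open question since 2005. We show that essentially every behaviour occurs. Fix any number of Gibbs steps and any number of hidden units, and take any autonomous or time-periodic vector field on a closed manifold. We construct a binary machine, and an open set of data distributions with full support, for which unregularized CD reproduces that field on an attracting invariant manifold to any prescribed $C^1$ accuracy. One hidden unit is enough, although the fixed points of CD are then exactly the critical points of the likelihood. As a concrete example, we obtain finite training sets on which CD has a robust strange attractor. The proof builds on the monomial lifting that Andrade, Frongillo and Piliouras used to establish the universality of replicator dynamics.

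## 1. Introduction

The likelihood gradient of an energy-based model contains an expectation under the model, which is usually intractable. Contrastive divergence (Hinton, 2002) replaces it with the outcome of $k$ Gibbs steps started at the data. This shortcut made restricted Boltzmann machines (RBMs) practical.

It also removes the usual reason for training to settle down. Carreira-Perpiñán and Hinton (2005) asked whether the exact, noise-free version of CD converges, and expected that it does. Sutskever and Tieleman (2010) proved that the CD-1 update is not the gradient of any function, and made it cycle by adding a specially designed regularizer.

A field that is not a gradient can still have simple dynamics, and even a cycle would leave room for a classification of its limits. Moreover, CD looks heavily constrained. It has one learner and one objective, and once the architecture is fixed its only input is the data. This leads to a broader question than convergence: *which dynamical systems can a training set force contrastive divergence to follow?*

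**Informal Main Theorem.** *For any number of Gibbs steps and any number of hidden units, CD on a binary RBM can reproduce essentially any $C^1$ dynamical system, to arbitrary precision, on a manifold that attracts all nearby parameters.*

The behaviour survives small changes to the data and to the initialization. It needs no regularizer and occurs in the limit of small learning rates. It is also visible in the learned distribution, so it is not an artifact of redundant parameters.

Background is given in §2 and the formal result in §3. In §4 we derive chaos and treat the sampled algorithm, and §5 discusses consequences and limitations. Complete proofs are in Appendix A.

### 1.1. Related Work

Early analyses of CD concern its bias (MacKay, 2001; Carreira-Perpiñán and Hinton, 2005; Bengio and Delalleau, 2009). Yuille (2004) gave sufficient conditions for convergence. Jiang et al. (2018) and Glaser et al. (2024) proved consistency and rates for well-specified exponential families with sufficiently many Markov steps. Their arguments use concavity of the likelihood, which hidden units destroy. The closest published negative result is that of Sutskever and Tieleman (2010). We know of no published universality or chaos theorem for CD.

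Our strategy comes from Andrade, Frongillo and Piliouras (2021), who follow Smale (1976) in starting from a target system and designing an instance to match it. They approximate the target by polynomials and then give each monomial its own coordinate, using a device of Brenig and Goriely (1989). The result is a system of fixed degree whose coefficients fit into a payoff matrix. We use the same lifting to reach a potential of degree four, whose coefficients fit into the correlations of a data set. The new difficulties are that CD departs from a gradient in a very restricted way, and that we require attraction in the whole parameter space.

We borrow two further ideas. Prescribing Taylor coefficients at a degenerate equilibrium is the realization method for parabolic equations (Fiedler and Poláčik, 1990; Poláčik, 1991). Choosing an embedding so that a one-form becomes exact follows Tao (2017), and we implement it with the fast spirals of Nash (1954).

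## 2. Preliminaries

### 2.1. Restricted Boltzmann Machines and Contrastive Divergence

An RBM has visible units $v\in\{0,1\}^n$, hidden units $h\in\{0,1\}^m$ and parameters $\theta=(b,W,c)$. Its law is
$$P_\theta(v,h)\propto e^{\theta\cdot\phi(v,h)},\qquad \phi(v,h)=(v,\,vh^\top,\,h).$$
Let $\sigma(t)=1/(1+e^{-t})$ and $\bar\phi_\theta(v)=\mathbb E_\theta[\phi\mid v]$. Let $K_\theta$ be the Markov operator of one Gibbs step $v\to h\to v'$. It is self-adjoint and positive semidefinite in $L^2(P_\theta)$, with norm less than one on centered functions.

For a data distribution $\mu$, the *CD-$k$ flow* is
$$\dot\theta=F_\mu(\theta):=\sum_v\mu(v)\,(I-K_\theta^k)\bar\phi_\theta(v).\tag{1}$$
*Exact CD* iterates $\theta_{t+1}=\theta_t+\gamma_tF_\mu(\theta_t)$. *Sampled CD* replaces $F_\mu$ by $\phi(v_0,h_0)-\phi(v_k,h_k)$, computed along a fresh Gibbs chain with $v_0\sim\mu$.

Both $F_\mu$ and the log-likelihood $L_\mu(\theta)=\sum_v\mu(v)\log P_\theta(v)$ are analytic in $\theta$. They are linear in $\mu$, so we also use them for signed measures. Conditioning on the first hidden state gives
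$$F_\mu(\theta)=\nabla L_\mu(\theta)-\sum_h r_\mu(\theta,h)\,\Psi_\theta(h),\tag{2}$$
where
$$r_\mu(\theta,h)=\sum_v\mu(v)P_\theta(h\mid v),\qquad \Psi_\theta(h)=\mathbb E_\theta[K_\theta^{k-1}\bar\phi_\theta\mid h]-\mathbb E_\theta\phi .$$

Since $\Psi_\theta$ is centered, for $m=1$ this reads
$$F_\mu=\nabla L_\mu-\beta\,\partial_cL_\mu,\qquad \beta=\Psi_\theta(1)-\Psi_\theta(0).\tag{3}$$
The $c$-entry of $\beta$ is $\lambda^k$, where $\lambda\in[0,1)$ is the second eigenvalue of the two-state hidden chain. Thus for $m=1$ the zeros of $F_\mu$ are exactly the critical points of $L_\mu$.

### 2.2. Dynamical Systems Theory

Let $\Phi^t$ be the flow of a $C^1$ vector field, and let $\mathcal M$ be a compact invariant $C^1$ submanifold without boundary. We call $\mathcal M$ *normally attracting* if there are $C$ and $a>b\ge0$ such that, for all $t\ge0$,

- the map induced by $D\Phi^t$ on the quotient by $T\mathcal M$ has norm at most $Ce^{-at}$, and
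- $\|D\Phi^{-t}|_{T\mathcal M}\|\le Ce^{bt}$.

A matrix is *Hurwitz* if all its eigenvalues have negative real part. We use two classical results.

**Fact 1** (Fenichel, 1971; Hirsch, Pugh and Shub, 1977). *A normally attracting manifold $\mathcal M$ is asymptotically stable. Every field sufficiently $C^1$-close to the given one near $\mathcal M$ has a normally attracting manifold. It is the image of an embedding of $\mathcal M$ that tends to the inclusion in $C^1$ as the perturbation tends to zero.*

A *slow–fast system* has the form
$$\dot u=f(u,y,\eta),\qquad \eta^j\dot y=g(u,y,\eta),\qquad g(u,y,0)=B(u)(y-y_0(u)).\tag{4}$$
Here $j\ge1$ is an integer, all functions are smooth near $\{\eta=0\}$, and every $B(u)$ is Hurwitz. Its *reduced field* is $f(u,y_0(u),0)$.

**Fact 2** (Fenichel, 1979; Jones, 1995). *Over any closed ball of values of $u$, and for small $\eta>0$, system (4) has a locally invariant graph $y=y_\eta(u)$. The function $y_\eta(u)$ is jointly $C^2$ in $(u,\eta)$ up to $\eta=0$, where it equals $y_0(u)$.*

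### 2.3. Sheared Gradient Systems

Our intermediate model has coordinates $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^{N-2}$. The *sheared gradient system* of a potential $\ell$ is
$$\dot x=-4\,\partial_y\ell,\qquad \dot y=\partial_x\ell,\qquad \dot z=\nabla_z\ell .\tag{5}$$
We write this field as $\Omega\nabla\ell$. All coordinates except two perform ordinary gradient ascent.

## 3. Main Result: Universality of Contrastive Divergence

We first say what it means for one system to reproduce another. On each closed (compact, boundaryless, smooth) manifold, fix a $C^1$ norm for vector fields.

**Definition 1.** A vector field $F$ *$\epsilon$-realizes* a vector field $H$ on a closed manifold $Z$ if there exist

1. a normally attracting manifold $\mathcal M$ of $F$,
2. a smooth map $\Pi$ from a neighbourhood of $\mathcal M$ to $Z$ whose restriction to $\mathcal M$ is a $C^1$ diffeomorphism, and
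3. a constant $\kappa>0$ such that $\|\kappa\,(D\Pi\, F)\circ(\Pi|_{\mathcal M})^{-1}-H\|_{C^1}<\epsilon$.

Thus $\Pi$ reads off the simulated state and $\kappa$ sets the unit of time. Smooth changes of coordinates and constant rescalings of time preserve the property. By Fact 1, so do sufficiently $C^1$-small perturbations of $F$.

Let $S^1=\mathbb R/2\pi\mathbb Z$. A *target* is a $C^1$ field $H=(G(p,\varphi),1)$ on $X\times S^1$, where $X$ is a closed manifold. It describes the equation $\dot p=G(p,t)$ together with a clock. Every autonomous system on $X$ gives a target. So does every system on a Euclidean ball, after extension to a sphere.

**Theorem 1.** *Let $k,m\ge1$, let $H$ be a target and let $\epsilon>0$. There exist $n$ and a nonempty open set of full-support distributions $\mu$ on $\{0,1\}^n$ for which the CD-$k$ field of the RBM with $n$ visible and $m$ hidden units $\epsilon$-realizes $H$. The map from $\theta$ to the visible law $P_\theta(v)$ is injective near the realizing manifold.*

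The proof has two halves, which meet at sheared gradient systems of degree four.

**Theorem 2.** *For every target $H$ and every $\epsilon>0$, there exist $N\ge2$ and a polynomial $\ell$ on $\mathbb R^N$ of degree at most four such that $\Omega\nabla\ell$ $\epsilon$-realizes $H$.*

The two sheared coordinates form a clock, so the others see a time-periodic potential. That potential holds them on a rapidly twisting copy of $X$, and the twisting drags them along $G$. We approximate the potential by a polynomial and lift its monomials to new coordinates. Each new coordinate is tied to a product of two earlier ones by a squared penalty. This lowers the degree to four and makes the lift attracting. The full proof is in Appendix A.2.

**Theorem 3.** *Suppose that $\ell$ is a polynomial of degree at most four and that $\Omega\nabla\ell$ $\epsilon$-realizes $H$. For all $k,m\ge1$, there exist $n$ and a full-support $\mu$ such that $F_\mu$ $\epsilon$-realizes $H$, with $\theta\mapsto P_\theta(v)$ injective near the realizing manifold.*

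We design data whose likelihood is flat through fourth order along an $N$-dimensional surface, while CD contracts all other directions. The Gibbs chain mixes slowly there, and its error tilts the left kernel of the Jacobian away from the right kernel. This tilt produces the shear. Small correlations among at most four visible units then insert the monomials of $\ell$ one at a time. The full proof is in Appendix A.3.

**Proof of Theorem 1.** Apply Theorem 3 to the polynomial from Theorem 2. The field $F_\mu$ is linear in $\mu$, so Fact 1 extends the conclusion to all nearby distributions. ∎

## 4. The Plykin Machine

Taking $X$ to be a finite set already gives any prescribed number of coexisting attracting cycles. For a chaotic example we use the diffeomorphism of the two-sphere due to Plykin (1974). It has a uniformly hyperbolic attractor with positive topological entropy. Every sufficiently $C^1$-close diffeomorphism has an attractor with conjugate dynamics (Katok and Hasselblatt, 1995, §§17.2 and 18.2).

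**Corollary 1.** *For all $k,m\ge1$, there exist $n$ and a nonempty open set of data distributions for which the CD-$k$ flow has a strange attractor, with return map conjugate to that of a Plykin attractor. The set contains empirical distributions of finite training sets.*

*Proof.* After squaring if necessary, Plykin's map preserves orientation. It is then smoothly isotopic to the identity (Smale, 1959), and hence is the time-$2\pi$ map of a periodic field $G$ on $S^2$. Apply Theorem 1 with small $\epsilon$. The return map to $\{\varphi=0\}$ on $\mathcal M$ is $C^1$-close to Plykin's, so it has the stated attractor. An attractor within the asymptotically stable set $\mathcal M$ is an attractor in the whole parameter space. Finally, distributions with rational probabilities are dense. ∎

The manifolds of Theorem 1 also capture the discrete algorithms.

**Corollary 2.** *In Theorem 1, take $\epsilon$ small enough that $F_\mu$ has no zero on $\mathcal M$.*

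1. *Exact CD with a sufficiently small constant step size, started near $\mathcal M$, has bounded iterates, and its visible law does not converge.*
2. *Let $\gamma_t>0$, $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. From every initialization, with positive probability, sampled CD approaches $\mathcal M$, tracks the flow (1) with vanishing error on windows of any fixed length, and has a visible law that does not converge.*

The proof is in Appendix A.4.

## 5. Discussion

### 5.1. Correct Fixed Points Are Not Enough

Much of the theory of CD measures how far its fixed points lie from those of maximum likelihood. With one hidden unit the two sets coincide, and by (3) the update is the true gradient multiplied by a matrix with positive eigenvalues. Theorem 1 shows that this rank-one distortion can already produce every target. Any general account of the limits of CD must therefore restrict the data or the mixing of the chain. By Fact 1, sufficiently small weight decay does not remove the examples.

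### 5.2. Limitations

The attractors we construct are small, and the number of visible units depends on $k$, $m$, the target and $\epsilon$. We give no lower bound on the size of a basin or on the probability in Corollary 2, and we make no claim about natural data. Autonomous targets are realized together with a clock. The proof uses the standard $\{0,1\}$ encoding and does not cover centered or persistent variants of CD.

## Appendix A. Proofs

Auxiliary notation is local to each subsection.

### A.1. Two Lemmas

**Lemma 1.** *If the reduced field of (4) $\epsilon$-realizes $H$, then so does (4) for all small $\eta>0$. The realizing manifolds stay in a bounded set.*

*Proof.* Apply Fact 2 on a ball whose interior contains the realizing manifold of the reduced field. On the graph, the field $f(u,y_\eta(u),\eta)$ tends to the reduced field in $C^1$. By Fact 1 it $\epsilon$-realizes $H$ on a manifold $\mathcal M_\eta$, whose tangential exponent $b$ is bounded as $\eta\to0$.

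Lift $\mathcal M_\eta$ to the graph and compose $\Pi$ with the projection onto $u$. In the coordinate $\tilde y=y-y_\eta(u)$, the linearized flow along the lift is block triangular, and the new block is
$$\eta^j\,\delta\dot{\tilde y}=(B(u)+o(1))\,\delta\tilde y .$$
Let $S(u)\succ0$ solve $B^\top S+SB=-I$. Since $\dot u$ is bounded, $\delta\tilde y^\top S(u)\delta\tilde y$ decays at a rate of order $\eta^{-j}$. This exceeds $2b$ for small $\eta$. Both diagonal blocks of the normal linearization therefore decay with exponent greater than $b$, and so does the triangular system. ∎

For a polynomial $f$ on $\mathbb R^N$ of degree at most four, let $\mathcal G(f)$ be the expectation of its degree-four part under the standard Gaussian law.

**Lemma 2.** *Let $\Lambda_M\to\Lambda$ be linear functionals on these polynomials, with $\Lambda_M(1)=1$. Suppose that the covariance matrix defined by $\Lambda$ is positive definite. For every sufficiently large $R$, and then all sufficiently large $M$, the functional $\Lambda_M+R\mathcal G$ is expectation under a full-support distribution on the grid $\{(2i-M)/\sqrt M:0\le i\le M\}^N$.*

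*Proof.* We first claim that, for large $R$, the functional $\Lambda+R\mathcal G$ is strictly positive on nonzero nonnegative polynomials. Otherwise there are nonnegative $f_R$ of unit norm with $\Lambda(f_R)+R\mathcal G(f_R)\le0$ along a sequence $R\to\infty$. Since $\mathcal G(f_R)\ge0$, a limit point $f$ satisfies $\mathcal G(f)=0$ and $\Lambda(f)\le0$. The quartic part of $f$ is nonnegative, so it vanishes. The cubic part then vanishes too, because $f\ge0$. But $\Lambda$ agrees on quadratics with a nondegenerate Gaussian law, so $\Lambda(f)>0$. This contradiction proves the claim.

Fix such an $R$. Strictly positive weights on the grid define a convex cone of functionals. If the cone misses $\Lambda_M+R\mathcal G$, separation gives a polynomial $f_M$ of unit norm that is nonnegative on the grid and has $(\Lambda_M+R\mathcal G)(f_M)\le0$. The grids become dense in $\mathbb R^N$. If this happened for infinitely many $M$, a limit point would contradict the claim. ∎

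### A.2. Proof of Theorem 2

By approximation we may assume that $G$ is smooth. Embed $X$ in some $\mathbb R^d$.

**Step 1: a twisting copy of $X$.** For a large integer $R$, let $\delta^2=1/(2R)$ and define embeddings
$$\iota_\varphi(p)=\big(p,\ \delta e^{iR\varphi}(ip-G(p,\varphi))\big)\in\mathbb R^d\times\mathbb C^d .$$
Let $\mathrm d$ denote differentiation along $X$. The induced metric is $g_R=(1+\delta^2)|\mathrm dp|^2+\delta^2|\mathrm dG|^2$, and direct computation gives
$$\langle\partial_\varphi\iota,\mathrm d\iota\rangle=-G\cdot \mathrm dp+\tfrac12\mathrm d(G\cdot p)+\delta^2\,\partial_\varphi G\cdot \mathrm dG .$$
Define a tangent field $G_R$ by
$$g_R(G_R,\cdot)=G\cdot \mathrm dp-\delta^2\,\partial_\varphi G\cdot \mathrm dG .$$
Then $G_R\to G$ in $C^1$, and we fix $R$ so that $(G_R,1)$ is within $\epsilon$ of $H$. The velocity $w=\partial_\varphi\iota+D\iota\,G_R$ satisfies
$$\langle w,\mathrm d\iota\rangle=\tfrac12\mathrm d(G\cdot p).\tag{6}$$

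In a tubular neighbourhood write $z=\iota_\varphi(p)+\nu$, with $\nu$ normal to $\iota_\varphi(X)$. For $\Lambda>0$, set
$$V(z,\varphi)=\tfrac12G\cdot p+\langle w,\nu\rangle-\tfrac\Lambda2|\nu|^2 .$$
At $\nu=0$ we have $\nabla_zV=w$. The normal components agree by construction, and the tangential components agree by (6).

**Step 2: a clock.** Let $\varrho=x^2+y^2-1$ and
$$\ell_0(x,y)=\tfrac12x^2+\tfrac18y^2+\Lambda xy\varrho^2 .$$
On the unit circle, the system $\dot x=-4\partial_y\ell_0$, $\dot y=\partial_x\ell_0$ becomes $\dot x=-y$, $\dot y=x$. Near the circle,
$$\dot\varrho=-24\Lambda x^2y^2\varrho+O(\varrho^2),$$
and the linear coefficient averages to $-3\Lambda$ over a period.

Put $\varphi=\arg(x+iy)$ and append the equation $\dot z=\nabla_zV(z,\varphi)$. The manifold $\{\varrho=0,\nu=0\}$ is invariant. It carries the field $(G_R,1)$, which does not depend on $\Lambda$.

The normal linearization is triangular in $(\varrho,\nu)$. Since $\nabla_z(|\nu|^2/2)=\nu$, its $\nu$-block is $-\Lambda I$ plus a term independent of $\Lambda$. The manifold is therefore normally attracting for large $\Lambda$, which we now fix.

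Consider the potential $\ell_0(x,y)+\eta^2V(z/\eta,\varphi)$. In the coordinates $(x,y,z/\eta)$, its sheared gradient system differs from the system just built by $O(\eta^2)$ in $C^1$. It therefore $\epsilon$-realizes $H$ for a small fixed $\eta$. Polynomials are $C^2$-dense on a compact neighbourhood of the manifold, so Fact 1 gives a polynomial $\ell$ for which $\Omega\nabla\ell$ $\epsilon$-realizes $H$.

**Step 3: lifting the monomials.** Write $u=(x,y,z)$. For each monomial $u^\alpha$ with $2\le|\alpha|\le\deg\ell$, introduce a variable $Y_\alpha$. Choose a factorization $u^\alpha=u_iu^{\alpha'}$ and set
$$E_\alpha=Y_\alpha-u_iY_{\alpha'},$$
where $Y_{\alpha'}$ means $u^{\alpha'}$ if $|\alpha'|=1$. The matrix $B(u)=\partial_YE$ is unit triangular, and $Y=(u^\alpha)_\alpha+B(u)^{-1}E$.

Replacing each nonlinear monomial of $\ell$ by its variable gives an affine function of $(u,Y)$. This function equals $\ell(u)+a(u)\cdot E$ for a polynomial map $a$. For a new parameter $\eta>0$, the potential
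$$\hat\ell=\ell(u)+a(u)\cdot E-|E|^2/(2\eta)$$
therefore has degree at most four in $(u,Y)$.

Take $\eta Y$ as additional gradient coordinates in (5). Then $\dot u=\Omega\,\partial_u\hat\ell$ and $\dot Y=\eta^{-2}\partial_Y\hat\ell$. In terms of $q=E/\eta-a(u)$, these equations become
$$\dot u=\Omega\big(\nabla\ell+Da^\top E-(\partial_uE)^\top q\big),\qquad
\eta^3\dot q=-BB^\top q+\eta^2(\partial_uE-\eta Da)\,\dot u .$$
Since $E=\eta(q+a)$, the right-hand sides are smooth in $(u,q,\eta)$. The matrix $-BB^\top$ is Hurwitz, and the reduced field is $\Omega\nabla\ell$. Lemma 1 completes the proof. ∎

### A.3. Proof of Theorem 3

Let $\ell$ have $N$ variables. Set $f=(1,\dots,1)/\sqrt N$, fix a unit vector $e\perp f$ in $\mathbb R^N$, and put $D=5\sqrt5/2$. We will choose a large even integer $A$, then a large integer $M\ge4$, and finally a small $\eta>0$.

**Step 1: the machine and a base point.** The visible layer has $m$ groups of $A$ *anchor* units and $N$ blocks of $M$ *signal* units. Write $2v-1=(a,\xi)$, where $a=(a^1,\dots,a^m)$ lists the anchor spins and $\xi$ the signal spins. Up to a term independent of $(v,h)$,
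$$\theta\cdot\phi=g\cdot(a,\xi)+\sum_jh_j\big(\bar c_j+\omega_j\cdot(a,\xi)\big),$$
where
$$b=2g,\qquad W_{\cdot j}=2\omega_j,\qquad c_j=\bar c_j-\sum_i\omega_{ij}.$$
Superscripts $\mathrm a$ and $\mathrm s$ denote anchor and signal parts, and $\vartheta=(g^{\rm a},\omega^{\rm a},\bar c)$. Gradients, and inner products of whole parameter vectors, always refer to the original coordinates $(b,W,c)$. Let $\mathbf e_c$ be the coordinate vector of $c_1$.

Define $\theta_0$ as follows. Every anchor has $g_i=-\frac12\log3$, the anchors of group $j$ have $\omega_{ij}=\log3$, and all other entries of $(g,\omega,\bar c)$ vanish. Under $P_0=P_{\theta_0}$:

- the pairs $(a^j,h_j)$ are independent, and each $h_j$ is a fair bit;
- given $h_j$, the spins of group $j$ independently equal $2h_j-1$ with probability $3/4$;
- $\xi$ is uniform and independent of everything else.

The posterior mean of $h_j$ is $\sigma_j=\sigma(t_j)$, where $t_j=\log3\sum_ia_i^j$. Put
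$$\rho=P_0(t_1=0),\qquad s=\mathbb E\,\sigma'(t_1),\qquad \lambda=4\operatorname{Var}\sigma_1=1-4s .$$
Since $\mathbb E[\sigma_1-\frac12\mid h]=\lambda(h_1-\frac12)$, the function $\sigma_1-\frac12$ is an eigenfunction of $K=K_{\theta_0}$ with eigenvalue $\lambda$.

The event $\sum_ia_i^1=2j$ has probability $\binom A{A/2+j}(3/16)^{A/2}(3^j+3^{-j})/2$, and on it $\sigma'(t_1)=(3^j+3^{-j})^{-2}$. Summing over $j$ gives
$$s\le\rho\le(3/4)^{A/2}.\tag{7}$$
We will also use the values
$$(\sigma,\sigma',\sigma'',\sigma''')(0)=(\tfrac12,\tfrac14,0,-\tfrac18),\qquad
(\sigma,\sigma',\sigma'',\sigma''')(\log9)=(0.9,\,0.09,\,-0.072,\,0.0414).\tag{8}$$

Let $\mathcal I$ be the Fisher information of the visible law of one anchor group with its hidden unit. By the law of total variance, its quadratic form in direction $(g,\omega,\bar c)$ is
$$\tfrac38\big(|g|^2+|g+\omega|^2\big)+\tfrac14\Big(\bar c+\sum_i(g_i+\omega_i/2)\Big)^2-\mathbb E\big[\sigma'(t_1)(\bar c+\omega\cdot a^1)^2\big].$$
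The first two terms are at least a constant times $(|g|^2+|\omega|^2+\bar c^2)/A$. The subtracted form has norm at most $s(A+1)$. By (7), for large $A$ we have $\mathcal I\succ0$ and $\|\mathcal I^{-1}\|=O(A)$.

The Fisher information of the whole machine is then nondegenerate as well. Indeed, the score in direction $\mathbf z=(g,\omega,\bar c)$ is, up to centering,
$$\mathsf s_{\mathbf z}=\Big[g^{\rm a}\cdot a+\sum_j\sigma_j(\bar c_j+\omega_j^{\rm a}\cdot a)\Big]+\xi\cdot\Big(g^{\rm s}+\sum_j\sigma_j\omega_j^{\rm s}\Big).\tag{9}$$
Suppose this is constant. The $\sigma_j$ are independent and nonconstant, so the signal parts vanish. Write $\omega_j^l$ for the weights from group $l$ to hidden unit $j$. The interaction between groups $j\ne l$ in (9) is
$$(\sigma_j-\tfrac12)(\omega_j^l\cdot a^l)+(\omega_l^j\cdot a^j)(\sigma_l-\tfrac12).$$
Since $\mathcal I\succ0$, the function $\sigma_j$ is not affine in $a^j$, so these cross weights vanish. Applying $\mathcal I\succ0$ to each group gives $\mathbf z=0$. In particular, $\theta\mapsto P_\theta(v)$ is injective near $\theta_0$.

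**Step 2: data with a flat likelihood.** Let $S\in\mathbb R^N$ list the block sums of $\xi$ divided by $\sqrt M$. We build $\mu_*$ in three stages: draw $a$ from $P_0$, draw $S$ from a law depending only on $a^1$, and draw $\xi$ uniformly given $S$. It remains to choose the conditional moment tensors $T_r(a^1)=\mathbb E[S^{\otimes r}\mid a^1]$ for $r\le4$.

Define
$$\tau=\frac{D(1-\lambda^k)}{\lambda^k\rho},\qquad
\alpha(a^1)=\tau(\mathbb 1_{t_1=0}-\rho),\qquad
C=\mathbb E[\sigma'(t_1)\alpha]=\frac{\tau\rho\lambda}4 .$$
Since $1-\lambda^k\le4k\rho$, the number $\tau$ stays bounded as $A\to\infty$. The function $\alpha$ is centered and even. It is therefore orthogonal to $1$, to $\sigma_1$ and to every anchor spin.

Let $\zeta$ be the direction in the parameters of the first group that solves $\mathcal I(\zeta,\vartheta)=C\bar c_1$ for all such directions $\vartheta$. By (7), $\zeta\to0$ exponentially fast in either system of coordinates. Set
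$$T_1=\alpha e,\qquad T_2=I+\alpha^2ee^\top+\mathbb 1_{t_1=0}\,\Gamma,$$
where
$$\tfrac\rho4\Gamma=(\tfrac14-s)I-\big(\mathbb E[\sigma'(t_1)\alpha^2]+\mathcal I(\zeta,\zeta)\big)ee^\top .$$
For large $A$ we have $0\preceq\rho\Gamma\preceq I$. Hence every conditional covariance is positive definite, and
$$\mathbb E\,T_2\preceq3I,\qquad \mathbb E[\sigma'(t_1)T_2]=\tfrac14I-\mathcal I(\zeta,\zeta)ee^\top.\tag{10}$$

For the moment, consider only the submachine on $(a^1,\xi,h_1)$. Restrict to parameters that are constant on signal blocks, writing $g_i=\gamma_l/\sqrt M$ and $\omega_{i1}=u_l/\sqrt M$ on block $l$. Let
$$\kappa_M(x)=\sum_lM\log\cosh(x_l/\sqrt M)=\tfrac12|x|^2-\tfrac1{12M}\sum_lx_l^4+O(|x|^6).$$
With $Z$ the partition function of the anchor group, the log-likelihood is, up to a constant,
$$\begin{aligned}L={}&\mathbb E\big[g^{\rm a}\cdot a^1+\gamma\cdot S+\log(1+e^{\bar c_1+\omega^{\rm a}\cdot a^1+u\cdot S})\big]\\
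&-\kappa_M(\gamma)-\log Z\big(g^{\rm a},\omega^{\rm a},\bar c_1+\kappa_M(\gamma+u)-\kappa_M(\gamma)\big).\end{aligned}$$
Its gradient vanishes at $\theta_0$, because the anchor marginal is correct and $\mathbb E\alpha=\mathbb E[\sigma_1\alpha]=0$. Its Hessian in direction $(\vartheta,\gamma,u)$ is
$$-\mathcal I(\vartheta,\vartheta)+2C\bar c_1(e\cdot u)+u^\top\mathbb E[\sigma'(t_1)T_2]u-|\gamma|^2-\gamma\cdot u-\tfrac12|u|^2 .$$
By (10), this equals
$$-\mathcal I\big(\vartheta-(e\cdot u)\zeta,\ \vartheta-(e\cdot u)\zeta\big)-|\gamma+u/2|^2 .$$
The kernel consists of the vectors
$$\mathbf z(u):\qquad (\vartheta,\gamma,u)=\big((e\cdot u)\zeta,\,-u/2,\,u\big).$$

By the implicit function theorem, the equations $\partial_\vartheta L=\partial_\gamma L=0$ define an analytic surface $\psi(u)=\theta_0+\mathbf z(u)+O(|u|^2)$. If $L_r$ is the Taylor term of $L$ of degree $r$, then
$$L(\psi(u))=L(\theta_0)+L_3(\mathbf z(u))+\big[L_4(\mathbf z(u))+R_4(u)\big]+O(|u|^5),\tag{11}$$
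where the quartic form $R_4$ depends only on $L_2$ and $L_3$.

The tensor $T_r$ does not affect terms of degree below $r$. It enters $L_r$ only through
$$\tfrac1{r!}\,\mathbb E\big[\sigma^{(r-1)}(t_1)\,T_r[u,\dots,u]\big].$$
Through degree four, $M$ appears only in $L_4$, in a term proportional to $1/M$.

By (8), we can choose $T_3$, supported on one anchor state and independent of $M$, to cancel the cubic term of (11). We can then choose $T_4$ to cancel the quartic term, and this choice converges as $M\to\infty$.

These tensors must be moments of actual distributions. By (8), $\sigma'''(t_1)$ takes both signs, so there is a function $w(a^1)>0$ with $\mathbb E[w\,\sigma'''(t_1)]=0$. Adding $Rw(a^1)$ times the Gaussian fourth-moment tensor to $T_4$ preserves the cancellations. For large $R$ and then large $M$, Lemma 2 supplies a full-support law of $S$ for each of the finitely many values of $a^1$. This defines $\mu_*$.

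Along $\psi$, derivatives of $L$ in directions that sum to zero on each block vanish by symmetry. The full gradient of the submachine's likelihood is therefore $O(|u|^4)$. By (3), so is its CD field.

Now regard $\psi(u)$ and $\mathbf z(u)$ as belonging to the whole machine, keeping all remaining parameters at their values in $\theta_0$. Both the data and the Gibbs chain factor into the submachine and $m-1$ stationary groups. Statistics not involving the submachine have zero update. A statistic $v_ih_j$ joining the submachine to another group has an update equal to half of a bias update of the submachine. Consequently
$$F_{\mu_*}(\psi(u))=O(|u|^4).\tag{12}$$

**Step 3: the Jacobian.** Let $\mathbf J=DF_{\mu_*}(\theta_0)$ and $J(\mathbf z,\mathbf z')=\mathbf z\cdot\mathbf J\mathbf z'$. For any direction $\mathbf z$, let $u(\mathbf z)$ list the block sums of $\omega_1^{\rm s}$ divided by $\sqrt M$, and put $p(\mathbf z)=e\cdot u(\mathbf z)$. The parameter space is the direct sum of
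$$\mathcal E=\{\mathbf z(u):u\in\mathbb R^N\}\qquad\text{and}\qquad\mathcal Y=\{\mathbf z:u(\mathbf z)=0\}.$$
By (12), $\mathbf J\mathcal E=0$.

Write $\mu_*=P_0+\Delta$ as measures on $v$. Differentiating the identity $F_{P_\theta}(\theta)=0$ shows that $P_0$ contributes to $J$ the symmetric negative definite form
$$J_0(\mathbf z,\mathbf z')=-\operatorname{Cov}_{P_0}\big(\mathsf s_{\mathbf z},(I-K^k)\mathsf s_{\mathbf z'}\big).$$
In particular, $J_0(\mathbf z,\mathbf e_c)=-(1-\lambda^k)\operatorname{Cov}(\mathsf s_{\mathbf z},\sigma_1)$.

We compute the contribution of $\Delta$ from (2). The measure $\Delta$ annihilates every function of $a$ alone. Using the parity of $\alpha$ and the independence of the groups, we get
$$\nabla^2L_\Delta(\mathbf z,\mathbf z)=2C\,\bar c_1\,p(\mathbf z)+\sum_j\Big(\mathbb E_{\mu_*}\big[\sigma'(t_j)(\omega_j^{\rm s}\cdot\xi)^2\big]-s|\omega_j^{\rm s}|^2\Big).\tag{13}$$
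Also $r_\Delta(\theta_0,h)=0$, and the derivative of $r_\Delta$ in direction $\mathbf z$ is
$$\sum_j\mathbb E_{\mu_*}\big[P_0(h\mid a)(h_j-\sigma_j)(\omega_j^{\rm s}\cdot\xi)\big]=2^{1-m}(2h_1-1)\,C\,p(\mathbf z).$$
The terms with $j\ge2$ vanish here because $\mathbb E[\alpha P_0(h_1\mid a^1)]=0$. The eigenfunction property of $\sigma_1-\frac12$ gives
$$\sum_h2^{1-m}(2h_1-1)\,\mathbf z\cdot\Psi_{\theta_0}(h)=4\lambda^{k-1}\operatorname{Cov}(\mathsf s_{\mathbf z},\sigma_1).$$
Our choice of $\tau$ makes $4\lambda^{k-1}C=D(1-\lambda^k)$. Combining these identities yields
$$J(\mathbf z,\mathbf z')=(J_0+\nabla^2L_\Delta)(\mathbf z,\mathbf z')+D\,J_0(\mathbf z,\mathbf e_c)\,p(\mathbf z').\tag{14}$$

We draw two conclusions from (14).

*(a) The form $J$ is symmetric and negative definite on $\mathcal Y$.* Symmetry holds because $p=0$ on $\mathcal Y$. The operator $K$ preserves functions of $a$ and annihilates the last term of (9). Hence, for $\mathbf y\in\mathcal Y$,
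$$J(\mathbf y,\mathbf y)=J_0(\vartheta,\vartheta)-\Big|g^{\rm s}+\tfrac12\sum_j\omega_j^{\rm s}\Big|^2-\sum_j\Big(\tfrac14|\omega_j^{\rm s}|^2-\mathbb E_{\mu_*}\big[\sigma'(t_j)(\omega_j^{\rm s}\cdot\xi)^2\big]\Big).$$
Given $(a,S)$, the blocks are independent, and distinct spins in one block satisfy $\mathbb E[\xi_i\xi_{i'}\mid a,S]\ge-1/(M-1)$. So if $\omega$ sums to zero on each block, then $\omega\cdot\xi$ has conditional mean zero and conditional second moment at most $2|\omega|^2$.

This bounds the last expectation by $2s|\omega_1^{\rm s}|^2$ for $j=1$. For $j\ge2$, the variable $t_j$ is independent of $\xi$, and (10) gives the bound $3s|\omega_j^{\rm s}|^2$. Taking $s<1/12$ proves (a).

*(b) For every $u$, the vector $\mathbf z^*(u)=\mathbf z(u)+D(e\cdot u)\mathbf e_c$ is orthogonal to the range of $\mathbf J$.* Let $\mathbf y\in\mathcal Y$. Subtracting $J(\mathbf y,\mathbf z(u))=0$ from $J(\mathbf z(u),\mathbf y)$ and using (14) gives
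$$J(\mathbf z(u),\mathbf y)=-D(e\cdot u)J_0(\mathbf y,\mathbf e_c).$$
By (13) and (14), $J_0(\mathbf y,\mathbf e_c)=J(\mathbf e_c,\mathbf y)$. Thus $J(\mathbf z^*(u),\cdot)$ vanishes on $\mathcal Y$. It also vanishes on $\mathcal E$, which proves (b).

**Step 4: the transverse directions are stable.** Let $\pi\mathbf z=\mathbf z-\mathbf z(u(\mathbf z))$ be the projection onto $\mathcal Y$ along $\mathcal E$. We claim that $\pi\mathbf J|_{\mathcal Y}$ is Hurwitz for large $M$.

Along $\dot{\mathbf y}=\pi\mathbf J\mathbf y$, put $\mathbf r=\mathbf J\mathbf y$ and $r_c=\mathbf e_c\cdot\mathbf r$. By (a) and (b),
$$\frac{d}{dt}\big[-J(\mathbf y,\mathbf y)\big]=-2\,\pi\mathbf r\cdot\mathbf r=-2\big(|\mathbf r|^2+D\,p(\mathbf r)\,r_c\big).$$
The vector $\mathbf z^*(f)=\mathbf z(f)$ has $c_1$-entry $-\sqrt{NM}$, and its other entries have total norm $\sqrt5$. It is orthogonal to $\mathbf r$, so $|r_c|\le\sqrt{5/(NM)}\,|\mathbf r|$. Also $|p(\mathbf r)|\le|\mathbf r|/2$.

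For large $M$, the derivative is therefore at most $-|\mathbf r|^2$. By (a), $\mathbf r\ne0$ whenever $\mathbf y\ne0$. Thus $-J(\mathbf y,\mathbf y)$ is a strict quadratic Lyapunov function, which proves the claim.

**Step 5: the shear.** Define $Q(u,u')=\mathbf z^*(u)\cdot\mathbf z(u')$. The $c_1$-entry of $\mathbf z(u)$ is
$$c(u)=(\mathbf e_c\cdot\zeta)(e\cdot u)-\sqrt{NM}\,f\cdot u .$$
With $o(1)\to0$ as $A\to\infty$, we have
$$Q(u,u')=5\,u\cdot u'+o(1)(e\cdot u)(e\cdot u')+c(u)c(u')+D(e\cdot u)c(u').$$
Use the linear coordinates $x_1=\sqrt5\,e\cdot u$, $x_2=c(u)$ and $z=\sqrt5\,u^\perp$, where $u^\perp$ is the component orthogonal to $e$ and $f$. In these coordinates the functional $f\cdot u$ has norm $O(M^{-1/2})$. As $A$ and $M$ grow,
$$Q\longrightarrow x_1x_1'+\tfrac52x_1x_2'+x_2x_2'+z\cdot z' .$$
For the limiting form, the equation $Q(\cdot,\dot u)=d\ell$ reads
$$\dot x_1=\partial_{x_1}\ell-\tfrac52\partial_{x_2}\ell,\qquad \dot x_2=\partial_{x_2}\ell,\qquad \dot z=\nabla_z\ell .$$
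The substitution $x=2x_1+x_2$, $y=\frac23(x_1+2x_2)$ turns this into (5).

By Fact 1, we can now fix $A$ and then $M$ so that Steps 1–4 hold, $Q$ is nondegenerate, and the system
$$Q(\cdot,\dot u)=d\ell(u)\tag{15}$$
$\epsilon$-realizes $H$. Here $\ell$ is expressed in the variable $u$ through the linear changes above. Dropping its constant term, write $\ell=\ell_1+\dots+\ell_4$ in homogeneous parts.

**Step 6: one correlation per monomial.** Fix $j\in\{1,2,3,4\}$. By (8), there is a function $\chi$ supported on two anchor configurations with
$$\sum_a\chi(a)=0,\qquad \sum_a\chi(a)\,\sigma^{(j-1)}(t_1)=1 .$$
For a set $B$ of $j$ signal units, consider the signed measure $q(a,\xi)=2^{-NM}\chi(a)\prod_{i\in B}\xi_i$. It has total mass zero and annihilates every polynomial in $\xi$ of degree below $j$. Taylor expansion gives
$$L_q(\theta)=\sum_{l=1}^m\Big(\sum_a\chi(a)\sigma^{(j-1)}(t_l)\Big)\prod_{i\in B}\omega_{il}+O(|\theta-\theta_0|^{j+1}),$$
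and $r_q(\theta,h)=O(|\theta-\theta_0|^j)$.

At $\theta-\theta_0=\mathbf z(u)$, only the term $l=1$ survives, and it is a positive multiple of a monomial in $u$. Since $M\ge4$, every monomial of degree $j$ arises from some $B$. Taking linear combinations and using (2), we obtain signed measures $q_j$ of mass zero with
$$F_{q_j}(\theta)=\nabla\tilde\ell_j(\theta-\theta_0)+O(|\theta-\theta_0|^j).\tag{16}$$
Here $\tilde\ell_j$ is homogeneous of degree $j$, depends only on the signal weights, and satisfies $\tilde\ell_j(\mathbf z(u))=\ell_j(u)$. Put $\tilde\ell=\sum_j\tilde\ell_j$.

**Step 7: rescaling.** For small $\eta>0$, the measure
$$\mu=\mu_*+\sum_{j=1}^4\eta^{9-2j}q_j$$
is a probability distribution with full support. Introduce coordinates $U\in\mathbb R^N$ and $\mathbf Y\in\mathcal Y$ by $\theta=\psi(\eta^2U)+\eta^7\mathbf Y$. Equations (12) and (16) give
$$F_\mu(\theta)=\eta^7\big(\mathbf v+O(\eta)\big),\qquad \mathbf v=\mathbf J\mathbf Y+\nabla\tilde\ell(\mathbf z(U)).$$
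By analyticity, the remainder is $\eta$ times a smooth function of $(U,\mathbf Y,\eta)$. In the time variable $\eta^5t$, the CD flow becomes
$$\dot U=u(\mathbf v)+O(\eta),\qquad \eta^5\dot{\mathbf Y}=\pi\mathbf v+O(\eta).$$
By Step 4, this is a slow–fast system.

Its reduced field is determined by $\pi\mathbf v=0$, which means $\mathbf v=\mathbf z(\dot U)$. Take the inner product with $\mathbf z^*(u)$ for an arbitrary $u$. The term $\mathbf J\mathbf Y$ drops out by (b), and $\mathbf e_c\cdot\nabla\tilde\ell=0$. What remains is
$$Q(u,\dot U)=\mathbf z(u)\cdot\nabla\tilde\ell(\mathbf z(U))=d\ell(U)\,u,$$
which is (15).

By Lemma 1, $F_\mu$ $\epsilon$-realizes $H$ for small $\eta$. The realizing manifold lies within $O(\eta^2)$ of $\theta_0$, where $\theta\mapsto P_\theta(v)$ is injective by Step 1. ∎

### A.4. Proof of Corollary 2

We use the standard trapping argument of stochastic approximation (see Benaïm, 1999). Choose a compact neighbourhood $\mathcal N$ of $\mathcal M$, inside its basin, on which $F_\mu\ne0$ and $\theta\mapsto P_\theta(v)$ is injective. Let $U_\delta$ be the closed $\delta$-neighbourhood of $\mathcal M$. By asymptotic stability, there are $\delta,T>0$ such that

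- every point within $\delta$ of the forward orbit of $U_\delta$ lies in $\mathcal N$, and
- $\Phi^t(U_\delta)\subset U_{\delta/2}$ for all $t\ge T$.

Write the update as $\theta_{t+1}=\theta_t+\gamma_t(F_\mu(\theta_t)+N_t)$. The $N_t$ are bounded martingale differences, and they vanish for exact CD. Suppose that $\theta_{t_0}\in U_\delta$ and
$$\sup_{t\ge t_0}\gamma_t\le\delta',\qquad \sup_{t\ge t_0}\Big|\sum_{i=t_0}^t\gamma_iN_i\Big|\le\delta'.\tag{17}$$
For small enough $\delta'$, Gronwall's inequality keeps the iterates within $\delta/2$ of the flow during a window of total step size between $T$ and $T+1$. At the end of that window they are back in $U_\delta$. By induction they never leave $\mathcal N$.

If the visible laws converged, injectivity on the compact set $\mathcal N$ would make $\theta_t$ converge. For exact CD the limit would be a zero of $F_\mu$ in $\mathcal N$, and there is none. This proves part 1.

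For sampled CD, every increment $\phi(v,h)-\phi(v',h')$ has positive probability. Since $\phi(0,0)=0$ and the values of $\phi$ span the parameter space, these increments include both signs of every vector in some basis. Fix a point of $\mathcal M$, and at each step move toward it in the basis coordinate with the largest error. Because $\gamma_t\to0$ and $\sum\gamma_t=\infty$, this sequence of moves converges to the chosen point. Hence $\theta_{t_0}\in U_\delta$ has positive probability for every large $t_0$.

By Doob's inequality and $\sum\gamma_t^2<\infty$, condition (17) then has conditional probability at least $1/2$ when $t_0$ is large. Moreover, $\sum\gamma_tN_t$ converges almost surely. On the resulting event, Gronwall's inequality shows that the tracking error on windows of any fixed length tends to zero.

The iterates return to $U_\delta$ after every window, and $\Phi^t(U_\delta)$ approaches $\mathcal M$ uniformly. It follows that $\operatorname{dist}(\theta_t,\mathcal M)\to0$. Finally, convergence of $\theta_t$ would make $\sum\gamma_tF_\mu(\theta_t)$ converge, which again forces a zero of $F_\mu$ in $\mathcal N$. So the visible law does not converge, and part 2 follows. ∎
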